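# ORDER-BLIND SEQUENTIAL COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that one estimation problem, the component problem, is met repeatedly. The parameter $\theta$ lies in a closed interval $\Omega\subset[0,1]$, and the loss is squared error. The observation has distribution $P_\theta$, with a jointly measurable density $p_\theta$ relative to a $\sigma$-finite measure $\mu$. A *rule* is a measurable function $f$ from the sample space to $[0,1]$. Its risk is $R(\theta,f)=P_\theta(f-\theta)^2$, where a measure and its integral share one symbol. We write $R(H)$ for the Bayes risk of a prior $H$.

Let $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ be arbitrary, and let $X_i\sim P_{\theta_i}$ be independent. A sequential compound procedure $\boldsymbol\varphi$ selects a rule $\varphi_i$ from $X_1,\dots,X_{i-1}$ and estimates $\theta_i$ by $\varphi_i(X_i)$. (By convexity, randomization gains nothing.) With $G_n$ the empirical distribution of $\theta_1,\dots,\theta_n$, the modified regret is

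$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=n^{-1}\sum_{i=1}^nE\,R(\theta_i,\varphi_i)-R(G_n).\tag{1.1}$$

Call $\boldsymbol\varphi$ *order-blind* if each $\varphi_i$ is unchanged by permutations of $X_1,\dots,X_{i-1}$. For discrete data this means that only the frequency counts of the past are used. Put

$$\rho_n=\inf_{\boldsymbol\varphi}\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi),\qquad \rho_n^*=\inf_{\boldsymbol\varphi\text{ order-blind}}\ \sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi).\tag{1.2}$$

The standard construction, which goes back to Hannan (1957), estimates the Bayes response to $G_i$ at stage $i$. The resulting procedures of Samuel (1965), Van Ryzin (1966) and Gilliland (1968) are order-blind. So are plug-in rules based on nonparametric maximum likelihood, and Bayes procedures for exchangeable priors. Counts also suffice for the sharp Poisson rates of Polyanskiy and Wu (2021) and Kang, Polyanskiy and Teh (2026) in the empirical Bayes problem. They suffice as well for those of Brick, Han, Martínez León and Shen (2026) in the set problem, where all $n$ observations precede the estimates.

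Gilliland (1968) proved $D_n=O(n^{-1/2})$ for discrete exponential families satisfying certain summability conditions. His Example 3.1 shows that without such conditions the natural procedures can converge arbitrarily slowly. One may ask how much of this slowness is due to the family, how much to those particular procedures, and how much to the use of counts. The last possibility looks remote. The parameters need follow no pattern, and the standard $R(G_n)$ itself ignores their order.

We show that all three contribute. For a class of families containing that example (with rapidly decreasing even weights), Theorem 3.2 gives

$$\rho_n=n^{-\gamma+o(1)},\qquad \rho_n^*=n^{-\gamma/(2-\gamma)+o(1)},\tag{1.3}$$

where $\gamma\in(0,1)$ is an explicit harmonic measure. In the example itself $\gamma=(4/\pi)\arctan\frac12$, and the two exponents are $0.590\ldots$ and $0.418\ldots$. Thus a suitable procedure improves on $n^{-1/2}$, while no order-blind procedure reaches it. A gap also occurs for the ordinary Poisson family when the square root of the mean is estimated; there $\rho_n^*$ has the exact order of $\rho_n^{1/2}$. We know of no earlier separation of $\rho_n$ from $\rho_n^*$, and of no earlier determination of the minimax exponent for Gilliland's example in any version of the problem.

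The gap arises when risks can be estimated only with a bias. An unrestricted procedure then pays variance plus squared bias, but an order-blind procedure pays variance plus bias.

The nearest precedents are in online learning. Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021) show that regularized-leader algorithms cannot earn a large negative regret. Braverman, Mao, Schneider and Weinberg (2018) show how to exploit learners that follow cumulative rewards. Those results concern particular kinds of algorithm, whereas our lower bound covers every symmetric function of the past. Our upper bounds use exponential weights in the manner of Juditsky, Rigollet and Tsybakov (2008). The use of a negative quadratic term to absorb corrupted feedback appears in van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022). The duality between bias–variance trade-offs and two-point bounds is that of Donoho and Liu (1991), and Polyanskiy, Suresh and Wu (2017) evaluated such a trade-off by complex analysis.

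We shall use one link with the empirical Bayes problem (Gilliland (1968), (1.7)). If the $\theta_i$ are independent with distribution $H$, then $ER(G_n)\le R(H)$, so that

$$\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi)\ge n^{-1}\sum_{i=1}^n\{E\,R(\theta_i,\varphi_i)-R(H)\}.\tag{1.4}$$

Section 2 gives lower and upper bounds for a general family. Section 3 evaluates them.

**2. Squared error loss in a general family.** For a finite signed measure $H$ on $\Omega$ put

$$p_H=\int p_\theta\,dH,\qquad t_H=\int\theta p_\theta\,dH,\qquad R(H,f)=\int R(\theta,f)\,dH.$$

For $H\ge0$ the envelope $R(H)=\inf_fR(H,f)$ is concave in $H$. It is attained at $\psi_H=t_H/p_H$ (with $0/0=0$), and

$$R(H,f)-R(H)=\int(f-\psi_H)^2p_H\,d\mu.\tag{2.1}$$

Given priors $A$ and $B$, let $H_u=uA+(1-u)B$ and $\psi_u=\psi_{H_u}$. A *perturbation* is a signed measure $\nu$ with $\nu(\Omega)=0$, $|\nu|\le\frac12A$ and $|\nu|\le\frac12B$. Define

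$$\Lambda(\nu)=\int_0^1(2u-1)R(\nu,\psi_u)\,du,\qquad \chi(\nu)=\max_{H=A,B}\int\frac{p_\nu^2}{p_H}\,d\mu.$$

Expanding the square in the risk gives

$$\Lambda(\nu)=\int(\kappa_2p_\nu-2\kappa_1t_\nu)\,d\mu,\qquad \kappa_i=\int_0^1(2u-1)\psi_u^i\,du,\qquad|\kappa_i|\le\tfrac14.\tag{2.2}$$

Where $p_Ap_B>0$, integration by parts gives

$$\kappa_1=(t_Ap_B-t_Bp_A)\int_0^1u(1-u)\,p_{H_u}^{-2}\,du.\tag{2.3}$$

THEOREM 2.1. *For all priors $A,B$ and every perturbation $\nu$,*

(a) $\rho_n^*\ge\frac12|\Lambda(\nu)|-n\chi(\nu)-(4+2\log n)/n$;

(b) $\rho_n\ge\frac1{16}\big(|\Lambda(\nu)|-\chi(\nu)^{1/2}\big)_+^2$, *provided* $n\chi(\nu)\le\frac18$.

PROOF. (a) Replacing $\nu$ by $-\nu$ if necessary, assume $\Lambda(\nu)\le0$. We construct two random lattice paths which drift in opposite directions. On average they use each edge exactly as often as Pólya's urn does.

Let $\sigma=\pm1$. For $j,k\ge0$ with $t=j+k<n$, give the edges from $(j,k)$ to $(j+1,k)$ and to $(j,k+1)$ the respective masses

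$$\frac{j+1}{(t+1)(t+2)}\Big(1+\sigma\frac{j+1}n\Big),\qquad\frac{k+1}{(t+1)(t+2)}\Big(1-\sigma\frac{k+1}n\Big).\tag{2.4}$$

These are non-negative. The mass leaving $(j,k)$ when $t<n$, and the mass entering it when $1\le t\le n$, both equal

$$\frac1{t+1}\Big(1+\sigma\frac{j-k}n\Big).\tag{2.5}$$

Hence there is a Markov chain started at $(0,0)$ which crosses edges with probabilities (2.4) and visits points with probabilities (2.5).

Choose $\sigma$ by a fair coin and run this chain. Given $\sigma$ and the path, draw the $\theta_i$ independently. Use the distribution $A+\sigma\nu$ if step $i$ increases $j$, and $B+\sigma\nu$ otherwise.

Fix $(j,k)$ with $t<n$. Let $Q^\sigma$ be the joint law of $j$ observations with density $p_{A+\sigma\nu}$ and $k$ with density $p_{B+\sigma\nu}$, all independent. Write $Q=\frac12(Q^++Q^-)$ and $dQ^\sigma=(1+\sigma w)\,dQ$. Each coordinate has Hellinger affinity

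$$\int p_H\,(1-p_\nu^2/p_H^2)^{1/2}\,d\mu\ge1-\chi,$$

where $H$ is $A$ or $B$. Thus $Q(1-w^2)^{1/2}\ge1-t\chi$, and

$$Qw=0,\qquad Qw^2\le2t\chi.\tag{2.6}$$

Let $\boldsymbol\varphi$ be order-blind. Given $\sigma$ and any path through $(j,k)$, the rule $\varphi_{t+1}$ is distributed as it is under $Q^\sigma$, and is independent of $(\theta_{t+1},X_{t+1})$. This is the only use of order-blindness. The point $(j,k)$ therefore contributes

$$\frac1{t+1}\cdot\frac12\sum_\sigma Q^\sigma R(J^\sigma,\varphi_{t+1})$$

to the risk at stage $t+1$, where $\hat u=(j+1)/(t+2)$ and

$$J^\sigma=\hat u\Big(1+\sigma\frac{j+1}n\Big)(A+\sigma\nu)+(1-\hat u)\Big(1-\sigma\frac{k+1}n\Big)(B+\sigma\nu).$$

Write $J^\sigma=J+\sigma V$. Then $J=H_{\hat u}+n^{-1}(j-k)\nu$, and $|V|\le J$ because $J^\pm\ge0$. By (2.6) and Lemma 2.1 below,

$$\tfrac12\sum_\sigma Q^\sigma R(J^\sigma,\varphi_{t+1})=Q\,R(J+wV,\varphi_{t+1})\ge R(J)-2t\chi.$$

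Define the concave function

$$\Psi(s)=\int_0^1R\big(H_u+s(2u-1)\nu\big)\,du,\qquad0\le s\le1.$$

The function $R(H_u+z\nu)$ has Lipschitz constants $1$ in $u$ and $\frac14$ in $z$. The interval $j/(t+1)\le u\le(j+1)/(t+1)$ contains $\hat u$, and on it $|j-k-t(2u-1)|\le2$. Summing over $j$ gives

$$E\,R(\theta_{t+1},\varphi_{t+1})\ge\Psi(t/n)-2t\chi-2/(t+1).\tag{2.7}$$

By (2.5), the conditional mean of $\sigma$ given the endpoint $(j,k)$ of the path is $(j-k)/n$. The conditional mean of $G_n$ is therefore $H_{j/n}+n^{-1}(j-k)\nu$. The endpoint is uniformly distributed, so concavity and the same comparison of sum with integral yield

$$E\,R(G_n)\le\Psi(1)+2/n.\tag{2.8}$$

Using the rule $\psi_u$ in the integrand of $\Psi(1)$ shows that $\Psi(1)\le\Psi(0)+\Lambda(\nu)$. By concavity, $\Psi(s)-\Psi(1)\ge(1-s)|\Lambda(\nu)|$. Averaging (2.7) over $0\le t<n$ and subtracting (2.8) bounds $ED_n$ below as claimed.

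(b) Let the $\theta_i$ be independent with distribution $A+\sigma\nu$. Put $\psi_\pm=\psi_{A\pm\nu}$ and $z^2=\int(\psi_+-\psi_-)^2p_A\,d\mu$. By (2.6) with $k=0$, we have $Q|w|\le\frac12$. Also

$$Q^\sigma\ge(1-|w|)Q,\qquad p_{A+\sigma\nu}\ge\tfrac12p_A,\qquad\sum_\sigma(\varphi_i-\psi_\sigma)^2\ge\tfrac12(\psi_+-\psi_-)^2.$$

Averaging (1.4) over $\sigma$ and using (2.1) gives $\rho_n\ge z^2/16$.

The identity $2(t_\nu-\psi_-p_\nu)=(\psi_+-\psi_-)p_{A+\nu}$ gives $\int|t_\nu|\,d\mu\le\int|p_\nu|\,d\mu+z$. Since $\int|p_\nu|\,d\mu\le\chi^{1/2}$, (2.2) implies $|\Lambda(\nu)|\le\chi^{1/2}+z$. ∎

LEMMA 2.1. *If $J$ is a prior, $|V|\le J$ and $|w|\le1$, then $R(J+wV)\ge R(J)+wR(V,\psi_J)-w^2$.*

PROOF. Put $J'=J+wV$ and $e=\psi_{J'}-\psi_J$. Then

$$e\,p_{J'}=w(t_V-\psi_Jp_V),\qquad e\,p_J=w(t_V-\psi_{J'}p_V).$$

Both are at most $|w|p_J$ in absolute value, so $e^2p_{J'}\le w^2p_J$. By (2.1), $R(J')\ge R(J',\psi_J)-w^2$. ∎

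For the upper bounds, let $\|\cdot\|_\theta$ be the norm of $L^2(P_\theta)$. Suppose that $U$ is a linear map on bounded measurable functions, and that for some $b\ge0$, $v\ge1$ and all $\theta,f$,

$$|P_\theta Uf-\theta P_\theta f|\le b\|f\|_\theta,\qquad\|Uf\|_\theta\le v\|f\|_\theta,\qquad\|Uf\|_\infty\le v\|f\|_\infty.\tag{2.9}$$

Then $\ell f=f^2-2Uf$ is a biased estimate of $R(\theta,f)-\theta^2$. Suppose also that $\mathcal F$ is a finite set of rules with

$$\min_{f\in\mathcal F}R(H,f)\le R(H)+\beta\quad\text{for every prior }H.\tag{2.10}$$

Put $\eta=(64v^2)^{-1}$ and $Y(f,f')=\ell f-\ell f'-\lambda(f-f')^2$. Define probability weights $\pi_i$ on $\mathcal F$ and rules $\varphi_i$ recursively by

$$\pi_i(f)\propto\exp\Big\{-\eta\sum_{j<i}Y(f,\varphi_j)(X_j)\Big\},\qquad\varphi_i=\sum_f\pi_i(f)f.\tag{2.11}$$

When $\lambda=0$ the terms $\ell\varphi_j$ cancel from the weights, and the procedure is order-blind. When $\lambda>0$ a rule gains weight for having disagreed with the estimates actually made.

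THEOREM 2.2. *Assume* (2.9) *and* (2.10). *For every $\boldsymbol\theta$ the procedure* (2.11) *satisfies*

(a) $nD_n\le n(\beta+2b^2)+64v^2\log|\mathcal F|$, *if* $\lambda=\frac12$;

(b) $nD_n-mD_m\le n(\beta+6b)+64v^2\log|\mathcal F|$ *for* $0\le m<n$, *if* $\lambda=0$. *Here* $D_0=0$.

PROOF. For rules $f,f'$ and either value of $\lambda$, we have $|Y|\le4v$ and $\|Y\|_\theta\le4v\|f-f'\|_\theta$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$P_\theta e^{-\eta Y(f,f')}\le1-\eta P_\theta Y(f,f')+\tfrac14\eta\|f-f'\|_\theta^2.\tag{2.12}$$

Moreover, by (2.9),

$$|P_\theta(\ell f-\ell f')-R(\theta,f)+R(\theta,f')|\le2b\|f-f'\|_\theta\le2b.\tag{2.13}$$

Let $Z_i$ be the average over $f\in\mathcal F$ of $\exp\{-\eta\sum_{j\le i}Y(f,\varphi_j)(X_j)\}$. Linearity of $U$ gives

$$\sum_f\pi_i(f)Y(f,\varphi_i)=(1-\lambda)\sum_f\pi_i(f)(f-\varphi_i)^2.$$

By (2.12), $Z_i$ is therefore a supermartingale with $Z_0=1$, and $E\log Z_i$ is non-increasing.

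Retain in $Z_n$ only the rule $f$ which (2.10) supplies for $G_n$. With $e_j=\|f-\varphi_j\|_{\theta_j}$, (2.13) yields

$$\eta^{-1}E\log Z_n\ge nD_n-n\beta-\eta^{-1}\log|\mathcal F|+\sum_{j=1}^nE(\lambda e_j^2-2be_j).\tag{2.14}$$

Part (a) follows because $\frac12e_j^2-2be_j\ge-2b^2$.

For (b), the last sum in (2.14) is at least $-2nb$. It remains to show that $\eta^{-1}E\log Z_m\le mD_m+4mb$ for $m\ge1$. Let $\psi=\psi_{G_m}$ and write $Y(f,\varphi_j)=Y(f,\psi)-Y(\varphi_j,\psi)$. By (2.13), the second term contributes at most $mD_m+2mb$. For the first, (2.1) gives

$$\sum_{j\le m}\{R(\theta_j,f)-R(\theta_j,\psi)\}=\sum_{j\le m}\|f-\psi\|_{\theta_j}^2.$$

Independence, (2.12) and (2.13) now show that $E\exp\{-\eta\sum_{j\le m}Y(f,\psi)(X_j)\}\le e^{2\eta mb}$ for each $f$. Jensen's inequality finishes the proof. ∎

**3. Discrete exponential families with gaps.**

3.1. *Introduction.* Let $\mu$ be counting measure and

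$$p_\theta(x)=\theta^xh(\theta)g(x),\qquad x=0,1,\dots,\tag{3.1}$$

where $g>0$ and $1/h(\theta)=\sum_x g(x)\theta^x$. Let $S=\{s_1<s_2<\cdots\}$ be a set of non-negative integers. We use the following assumptions.

(A1) $\Omega=[\alpha,1]$ with $0<\alpha<1$, and $k/s_k\to d$ with $0<d<1$.

(A2) For some $\tau>1$, $g(x)\le x^{-\tau+o(1)}$ as $x\to\infty$, and $g(x)=x^{-\tau+o(1)}$ along $S$.

(A3) $g(x)^{1/x}\to0$ as $x\to\infty$ outside $S$.

Under (A1) and (A2), $h$ is bounded away from $0$ and $\infty$ on $\Omega$. Only the lower bounds need (A3). Put

$$\Gamma(a)=\frac4\pi\arctan a^{1/2},\qquad\gamma_a=\Gamma(a^{1/d}),\qquad\gamma=\gamma_\alpha=\frac4\pi\arctan\alpha^{1/(2d)}.\tag{3.2}$$

The Bayes rule is $\psi_H(x)=m_H(x+1)/m_H(x)$, where $m_H(x)=\int\theta^xh\,dH$. The procedures studied by Gilliland estimate the numerator from the count at $x+1$, which may stay empty for a very long time when $x+1\notin S$. We instead approximate $\theta^{x+1}$ by powers $\theta^s$ with $s\in S$. The error of approximation controls the bias, and the size of the coefficients controls the variance.

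3.2. *Bounds for the modified regret.* For $q(\theta)=\sum c_k\theta^{\lambda_k}$ and $0<a<1$, write

$$M_a(q)=\max_{a\le\theta\le1}|q(\theta)|,\qquad N(q)=\sum|c_k|.$$

Throughout, $L$ is a parameter tending to infinity. Constants may depend on the family and on quantities declared fixed, but not on $L$ or $n$.

LEMMA 3.1. (a) *Every power series $q$ with $N(q)<\infty$ satisfies $|q(0)|\le M_a(q)^{1-\Gamma(a)}N(q)^{\Gamma(a)}$.*

(b) *Fix $a$ and $\epsilon>0$. For all large $L$ there is a polynomial $q$ of degree $O(L)$ with $q(0)=1$, $M_a(q)\le e^{-(\Gamma(a)-\epsilon)L}$ and $N(q)\le e^{(1-\Gamma(a)+\epsilon)L}$.*

PROOF. The map $\zeta(z)=\frac{1-a}{1+a}\cdot\frac{1+z}{1-z}$ carries the unit disc onto the right half-plane, and $[a,1)$ onto $[1,\infty)$. Hence $\omega=(2/\pi)\operatorname{Re}\arccos\zeta$ is bounded and harmonic in the disc slit along $[a,1)$. Except at $z=1$, its boundary values are $0$ on the slit and $1$ on the circle. Also $\omega(0)=\Gamma(a)$. The maximum principle gives $\log|q|\le(1-\omega)\log M_a(q)+\omega\log N(q)$, the classical two-constants inequality. This proves (a).

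For (b), let $f_a=\cosh\{(2L/\pi)\arccos\zeta\}$. The limits of $\arccos\zeta$ on the two sides of the slit are purely imaginary and opposite. So $f_a$ is continuous across the slit, and hence analytic in the disc. Its Taylor coefficients are real, and

$$|f_a|\le e^L\text{ in the disc},\qquad|f_a|\le1\text{ on }[a,1),\qquad f_a(0)\ge\tfrac12e^{\Gamma(a)L}.$$

Choose $r<1$ with $\Gamma(ra)>\Gamma(a)-\epsilon$. The $k$th Taylor coefficient of $f_{ra}(rz)$ is at most $e^Lr^k$ in absolute value. Truncation at degree $\lceil L/|\log r|\rceil$ therefore changes this function by at most $(1-r)^{-1}$ on $[a,1]$. Divide the truncated series by $f_{ra}(0)$. ∎

The next lemma allows us to pass between $S$ and an arithmetic progression of the same density. Its convolution step is related to von Golitschek's (1983) proof of Müntz's theorem. Call a list of real numbers *separated* if any two of its members differ by at least $1$.

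LEMMA 3.2. *Let $\mu_0,\dots,\mu_K$ and $\lambda_0,\dots,\lambda_K$ be separated lists with $\mu_0=\lambda_0=0$, $\lambda_k\ge0$ and $|\mu_k-\lambda_k|\le\Delta$. Put $W=\exp\{4(K\Delta)^{1/2}\}$. For each $q=1+\sum_1^Kc_k\theta^{\mu_k}$ there is $\tilde q=1+\sum_1^K\tilde c_k\theta^{\lambda_k}$ such that*

$$M_a(\tilde q)\le W^2M_a(q),\qquad N(\tilde q)\le(K+1)W^2N(q).$$

PROOF. Since $\log(1+y)\le y^{1/2}$, separation gives, for each $j$,

$$\prod_{l\ne j}\Big(1+\frac\Delta{|\lambda_l-\lambda_j|}\Big)\le\prod_{l=1}^K(1+\Delta/l)^2\le W.\tag{3.3}$$

The same holds for the $\mu_l$.

Convolve $q(e^{-t})$ on $t\ge0$ with the measures $\delta_0+(\mu_l-\lambda_l)e^{-\lambda_lt}dt$, $1\le l\le K$, where $\delta_x$ is unit mass at $x$. By (3.3) the product of their total variations is at most $W$. The result is thus bounded by $WM_a(q)$ for $0\le t\le\log(1/a)$.

With $c_0=1$, its Laplace transform is

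$$\sum_k\frac{c_k}{z+\mu_k}\prod_l\frac{z+\mu_l}{z+\lambda_l}.$$

By partial fractions the result equals $\sum_jd_je^{-\lambda_jt}$, where

$$d_j=\sum_kc_k\frac{\prod_{l\ne k}(\mu_l-\lambda_j)}{\prod_{l\ne j}(\lambda_l-\lambda_j)}.$$

In each fraction, pair the factors with equal $l$. If $k\ne j$, the factor left over is at most $\Delta/|\lambda_k-\lambda_j|$ in absolute value. So (3.3) gives $|d_j|\le WN(q)$. Finally $d_0=\prod_1^K\mu_l/\lambda_l$, whence $|d_0|^{-1}\le\prod_1^K(1+\Delta/|\mu_l|)\le W$. Take $\tilde c_j=d_j/d_0$. ∎

PROPOSITION 3.1. *Assume* (A1), *and fix $a\in(0,1)$ and $\epsilon>0$. For some $C$ and all large $L$ there is a matrix $c(y,s)$, $y=1,2,\dots$, $s\in S$, which vanishes unless $y\le s\le C(y+L)$ and satisfies*

$$\Big|\theta^y-\sum_sc(y,s)\theta^s\Big|\le e^{-(\gamma_a-\epsilon)L}\,\theta^{y/2},\qquad a\le\theta\le1.\tag{3.4}$$

*All row and column sums of $|c|$ are at most $e^{(1-\gamma_a+\epsilon)L}$.*

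PROOF. Choose $\epsilon_1>0$ with $(12e/d)^{\epsilon_1}<e^{1-\gamma_a}$. Then choose $\epsilon_2>0$ with $(6\epsilon_2)^{\epsilon_1}\le e^{-1}$. Let $m=\lceil\epsilon_1L\rceil$ and $y_0=m/(\epsilon_2d)$, so that $y_0=O(L)$.

For $y>y_0$ put

$$k=\lceil(1+\epsilon_2)dy\rceil,\qquad l=\lfloor\epsilon_2dy/m\rfloor\ge\epsilon_2dy/(2m).$$

When $L$ is large, the nodes $s_{k+jl}$, $0\le j<m$, lie in $[y,(1+3\epsilon_2)y]$. Successive nodes are at least $l$ apart. Let $c(y,\cdot)$ be the Lagrange interpolation weights of these nodes at the point $y$. The remainder formula for $z\mapsto\theta^z$ bounds the left side of (3.4) by

$$\theta^y\,\frac{(3\epsilon_2y|\log\theta|)^m}{m!}\le(6\epsilon_2)^m\theta^{y/2}\le e^{-L}\theta^{y/2}.$$

The absolute row sum is at most

$$\sum_{j=0}^{m-1}\frac{(6m/d)^{m-1}}{j!\,(m-1-j)!}\le(12e/d)^m.$$

For fixed $j$, the index $k+jl$ is non-decreasing in $y$ and takes no value more than $1+1/d$ times. Each column therefore has a non-zero entry in only $O(L)$ of these rows.

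For $y\le y_0$, take the polynomial $q$ of Lemma 3.1(b), with $a^{1/d}$ and $\epsilon/2$ in place of $a$ and $\epsilon$. Its degree is $K=O(L)$, and $q(\theta^{1/d})$ has exponents $\mu_k=k/d$. Let $\lambda_k$ be the $k$th positive member of $S-y$. By (A1), $\max_{k\le K}|\lambda_k-\mu_k|=o(L)$ uniformly in $y\le y_0$. Lemma 3.2 thus applies with $W=e^{o(L)}$. Define row $y$ by

$$\theta^y\tilde q(\theta)=\theta^y-\sum_sc(y,s)\theta^s.$$

Then (3.4) holds, and the absolute row sum is at most $e^{(1-\gamma_a+\epsilon/2+o(1))L}$. There are $O(L)$ such rows, so the column bound follows as well. ∎

PROPOSITION 3.2. *Assume* (A1) *and* (A2).

(a) *For fixed $\epsilon>0$ and large $L$,* (2.9) *can be satisfied with $b=e^{-(\gamma-2\epsilon)L}$ and $v=e^{(1-\gamma+2\epsilon)L}$.*

(b) *Condition* (2.10) *can be satisfied with $\beta=O(1/n)$ and $\log|\mathcal F|=O(\log^3n)$.*

PROOF. (a) Choose $T=e^{O(L)}$ with $\sum_{x>T}g(x)\le e^{-2L}$. Use Proposition 3.1 with $a=\alpha$ to define

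$$Uf(s)=\sum_{x\le T}c(x+1,s)\frac{g(x)}{g(s)}f(x)\quad(s\in S),\qquad Uf=0\text{ off }S.$$

By (3.4) and the Schwarz inequality,

$$|P_\theta Uf-\theta P_\theta f|\le e^{-(\gamma-\epsilon)L}h(\theta)\sum_xg(x)\theta^{x/2}|f(x)|+\sum_{x>T}p_\theta(x)|f(x)|=O(e^{-(\gamma-\epsilon)L})\|f\|_\theta.$$

Let $v_1=e^{(1-\gamma+\epsilon)L}$. Let $v_2\ge1$ bound the ratios $g(x)/g(s)$ that occur in $U$ with a non-zero coefficient. For these, $x\le T$ and $s\le C(x+1+L)$, so (A2) permits $v_2=e^{o(L)}$. The row bound gives $\|Uf\|_\infty\le v_1v_2\|f\|_\infty$ and

$$(Uf(s))^2\le v_1v_2\sum_{x\le T}|c(x+1,s)|\frac{g(x)}{g(s)}f(x)^2.$$

Multiply by $p_\theta(s)$ and sum over $s$. Since $\theta^s\le\theta^x$ in every non-zero term, $\|Uf\|_\theta^2\le v_1^2v_2\|f\|_\theta^2$. Here the sums over $x$ are column sums of $|c|$ and the sums over $s$ are row sums; Proposition 3.1 bounds both by $v_1$.

(b) We have

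$$R(H,f)=\int\theta^2dH+\sum_xg(x)\{f(x)^2m_H(x)-2f(x)m_H(x+1)\}.\tag{3.5}$$

Choose $J=O(\log n)$ with $\sum_{x\ge2^J}g(x)\le1/n$. For $2^{j-1}\le x\le2^j$, expansion about $2^j$ gives

$$m_H(x)=\sum_{k\ge0}(1-x2^{-j})^km_{jk},\qquad m_{jk}=\int\theta^{2^j}\frac{(2^j|\log\theta|)^k}{k!}\,h\,dH\in[0,h(\alpha)].$$

Classify priors by rounding to multiples of $1/n$ the numbers $m_H(0)$ and $m_{jk}$, for $1\le j\le J$ and $k\le\log_2n$. There are $\exp O(\log^3n)$ classes. Within a class, $m_H(x)$ varies by $O(1/n)$ uniformly in $x\le2^J$. Hence the sum in (3.5) varies by $O(1/n)$ uniformly over rules $f$. Let $\mathcal F$ contain the Bayes rule of one prior from each class. ∎

For the lower bounds, let $G$ be uniform on $[\alpha,1]$, and take

$$A=\tfrac12G+\tfrac12\delta_1,\qquad B=\tfrac34G+\tfrac14\delta_1.$$

Then $p_{H_u}/g$ is bounded away from $0$ and $\infty$, and $t_Ap_B-t_Bp_A=\frac14p_1(p_G-t_G)$. By (2.3), for some constant $C$,

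$$\kappa_1(x)\ge\alpha^x/C.\tag{3.6}$$

PROPOSITION 3.3. *Assume* (A1)–(A3), *and fix $\gamma'\in(\gamma,1)$. For all large $L$ there is a perturbation $\nu$ with $\chi(\nu)=O(e^{-2L})$ and $|\Lambda(\nu)|\ge e^{-\gamma'L}$.*

PROOF. Fix $a\in(\alpha,1)$ with $\gamma_a<\gamma'$, and define $r<1$ by $ar^3=\alpha$. By (A3), and because $0<d<1$, there is an integer $y=o(L)$ such that

$$y-1\in S,\qquad y\notin S,\qquad\sum_{x\ge y,\ x\notin S}g(x)\le e^{-2L}.\tag{3.7}$$

Let $s_1^*<s_2^*<\cdots$ enumerate $S^*=S\cup\{0,\dots,y-1\}$. Put $\mu_k=s_k^*-y$ and $\Delta=\max_{1\le k\le K}|\mu_k-k/d|$. Whenever $K=O(L)$ we have $\Delta=o(L)$. We can therefore let $K/L\to\infty$ so slowly that $K\le L^2$ and $K\Delta=o(L^2)$.

We first find a measure whose moments are small on $S^*$ but not at $y$. Let

$$I=\inf_{c_1,\dots,c_K}\Big\{M_a\Big(\theta^y+\sum_1^Kc_k\theta^{s_k^*}\Big)+e^{-L}\sum_1^K|c_k|\Big\}.$$

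Divide the function in parentheses by $\theta^y$, which costs a factor $a^{-y}=e^{o(L)}$. Move its exponents to $\lambda_k=k/d$ by Lemma 3.2, and apply Lemma 3.1(a) in the variable $\theta^{1/d}$. This gives

$$1\le e^{o(L)}I^{1-\gamma_a}(1+e^LI)^{\gamma_a}\le e^{(\gamma_a+o(1))L}(I+e^{-L}).$$

Thus $I\ge e^{-(\gamma_a+o(1))L}$. By the Hahn–Banach theorem there is a signed measure $\xi$ on $[a,1]$, of total variation at most $1$, with

$$\int\theta^y\,d\xi=I,\qquad\Big|\int\theta^{s_k^*}\,d\xi\Big|\le e^{-L}\quad(k\le K).$$

For $r\le z\le1$, let $\xi_z$ be the image under $(\theta,u)\mapsto zu\theta$ of the product of $\xi$ and the uniform distribution on $[r^2,r]$. It is supported in $\Omega$, and its density is bounded independently of $z$ and $L$. Its $x$th moment is $z^xF(x)$, where $F(x)$ is $\int\theta^xd\xi$ multiplied by a number in $[r^{2x},r^x]$. We have $|F|\le1$ and

$$\sup_{s\in S^*}|F(s)|\le e^{-L},\qquad F(y)\ge e^{-(\gamma_a+o(1))L},\qquad\sup_{x\ge1}|F(x)|\le e^{-(\gamma_a-o(1))L}.\tag{3.8}$$

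The middle bound holds because $y=o(L)$. For $x\ge L/|\log r|$, the factor $r^x$ gives the other two. For smaller $x$, the first holds by the choice of $\xi$. The third follows by integrating (3.4) against $\xi$, for each fixed $\epsilon$. All exponents used there are $O(L)$, and so lie among $s_1^*,\dots,s_K^*$.

Now set

$$\nu_z=c_0(h^{-1}\xi_z-\epsilon_zG),\qquad\epsilon_z=\int h^{-1}d\xi_z=\sum_xg(x)z^xF(x).$$

By (3.7) and (3.8), $\epsilon_z=O(e^{-L})$. For a small fixed $c_0>0$, every $\nu_z$ is a perturbation. Uniformly in $x$ and $z$,

$$p_{\nu_z}(x)=c_0g(x)\{z^xF(x)+O(e^{-L})\},\qquad t_{\nu_z}(x)=c_0g(x)\{z^{x+1}F(x+1)+O(e^{-L})\}.$$

Hence $\chi(\nu_z)=O(e^{-2L})$. Since $S^*$ contains every non-negative integer below $y$, (2.2) becomes

$$\Lambda(\nu_z)=-2c_0z^yq(z)+O(e^{-L}),\qquad q(z)=\sum_{x\ge y-1}\kappa_1(x)g(x)F(x+1)z^{x+1-y}.$$

It remains to choose $z$ so that the terms of $q$ do not cancel. Since $y-1\in S$ and $y=o(L)$, (A2), (3.6) and (3.8) give

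$$|q(0)|\ge e^{-(\gamma_a+o(1))L},\qquad N(q)\le e^{-(\gamma_a-o(1))L}.$$

Lemma 3.1(a), applied on the fixed interval $[r,1]$, yields $M_r(q)\ge e^{-(\gamma_a+o(1))L}$. Choose a point $z$ at which this maximum is attained. As $z^y\ge r^y=e^{-o(L)}$, the measure $\nu_z$ has the required properties. ∎

The propositions now combine to give the rates.

THEOREM 3.1. *Under* (A1) *and* (A2) *there are a procedure $\boldsymbol\varphi$ and an order-blind procedure $\boldsymbol\varphi'$, neither depending on $n$, such that*

$$\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi)\le n^{-\gamma+o(1)},\qquad\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi')\le n^{-\gamma/(2-\gamma)+o(1)}.$$

PROOF. For a known horizon $n$, insert Proposition 3.2 into Theorem 2.2, letting $\epsilon\to0$ slowly. Take $L=\frac12\log n$ in part (a) and $L=(\log n)/(2-\gamma)$ in part (b).

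To remove the horizon, use on each block $2^{k-1}<i\le2^k$ the procedure designed for horizon $2^k$. For $\boldsymbol\varphi$, restart at the beginning of each block. By concavity, the Bayes envelopes of the blocks, weighted by their lengths, add up to at most $nR(G_n)$. For $\boldsymbol\varphi'$, compute the weights from the entire past, which preserves order-blindness, and apply Theorem 2.2(b) with $m=2^{k-1}$. The difference $nD_n-mD_m$ involves only the rules used after stage $m$. In both cases, summation over the blocks gives the bound. ∎

THEOREM 3.2. *Under* (A1)–(A3), *with $\gamma=(4/\pi)\arctan\alpha^{1/(2d)}$,*

$$\rho_n=n^{-\gamma+o(1)}\qquad\text{and}\qquad\rho_n^*=n^{-\gamma/(2-\gamma)+o(1)}.$$

PROOF. Theorem 3.1 gives the upper bounds. For the lower bounds, use the perturbation of Proposition 3.3.

With $L=\frac12\log n+\log\log n$ we have $n\chi\to0$, and Theorem 2.1(b) gives $\rho_n\ge n^{-\gamma'-o(1)}$.

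With $L=(\log n+\log\log n)/(2-\gamma')$ we have $n\chi=O(e^{-\gamma'L}/\log n)$, and Theorem 2.1(a) gives $\rho_n^*\ge n^{-\gamma'/(2-\gamma')-o(1)}$.

Let $\gamma'$ decrease to $\gamma$. ∎

3.3. *Examples and remarks.*

EXAMPLE 3.1. Gilliland's (1968) Example 3.1 has $\Omega=[\frac12,1]$, $g(0)=1$, $g(x)=x^{-3}$ for odd $x$, and $0<g(x)\le x^{-3}$ for even $x\ge2$. By choosing the even weights, he makes the regret of the natural procedures exceed any prescribed null sequence.

Here (A1) and (A2) hold with $S$ the odd integers and $d=\frac12$. Whatever the even weights, Theorem 3.1 therefore gives a procedure whose modified regret is at most $O(n^{-0.59})$, uniformly in $\boldsymbol\theta$. Suppose now that the even weights satisfy (A3), as $g(x)=x^{-3}/x!$ does. Then the exponent $\gamma=0.5903\ldots$ is best possible, and every order-blind procedure has maximum regret at least $n^{-0.42}$ for all large $n$.

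EXAMPLE 3.2. Let $X$ be Poisson with mean $\theta^2$, $0\le\theta\le1$, so that the mean is estimated on the variance-stabilizing scale. We show that

$$\rho_n\asymp\Big(\frac{\log\log n}{\log n}\Big)^2,\qquad\rho_n^*\asymp\frac{\log\log n}{\log n}.\tag{3.9}$$

Put $k_n=\log n/\log\log n$. Three classical facts are needed; see DeVore and Lorentz (1993).

(i) The uniform distance on $[0,1]$ from $\theta$ to the polynomials of degree $k$ in $\theta^2$ has exact order $1/k$ (Bernstein).

(ii) For an even $C^2$ function $f$ on $[-1,1]$, the corresponding distance is $O(\|f''\|_\infty k^{-2})$ (Jackson).

(iii) A polynomial $q$ of degree $k\ge1$ satisfies $N(q)\le C^k\max_{[0,1]}|q|$, with $C$ absolute.

For the upper bounds take $k=\lfloor k_n/5\rfloor$. Let $\sum_0^kq_j\theta^{2j}$ be the best approximation to $\theta$, and put $q_j=0$ for other $j$. Define

$$Uf(s)=\sum_{x\le k}q_{s-x}\frac{s!}{x!}f(x).$$

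Then $P_\theta Uf=(\sum_jq_j\theta^{2j})\sum_{x\le k}p_\theta(x)f(x)$. The calculation in Proposition 3.2(a) gives (2.9) with $b=O(1/k)$ and $v=O(C^k(2k)^k)=O(n^{1/4})$. Let $\mathcal F$ consist of the rules which vanish for $x>k$ and whose values are multiples of $1/k$. By (2.1), $\beta=O(k^{-2})$, and $\log|\mathcal F|=O(k\log k)$. Theorem 2.2 gives both upper bounds.

For the lower bounds take $k=\lceil3k_n\rceil$. By (i) and duality there is a signed measure $\xi$ of total variation $1$ which annihilates $1,\theta^2,\dots,\theta^{2k}$ and has $\int\theta\,d\xi\asymp1/k$. Let

$$\nu=\tfrac18\xi,\qquad A=\tfrac14|\xi|+\tfrac34\delta_1,\qquad B=\tfrac14|\xi|+\tfrac34\delta_0.$$

Expanding $p_\theta$ in powers of $\theta^2$ gives

$$\chi(\nu)\le\sum_x|p_\nu(x)|\le\sum_{j>k}2^j/j!=O(n^{-2}).$$

Put $\Phi(s)=\sum_x\kappa_1(x)e^{-s}s^x/x!$. By (2.2), $\Lambda(\nu)=-2\int\theta\,\Phi(\theta^2)\,d\nu+O(n^{-2})$. Since $|\kappa_1|\le\frac14$, the function $|\theta|\{\Phi(\theta^2)-\Phi(0)\}$ is $C^2$ on $[-1,1]$, with second derivative bounded by an absolute constant. Hence (ii) gives

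$$\Lambda(\nu)=-2\kappa_1(0)\int\theta\,d\nu+O(k^{-2}).$$

We have $\psi_A(0)\ge3/(3+e)>\frac12$, $\psi_B(0)\le\frac14$ and $e^{-1}\le p_{H_u}(0)\le1$. By (2.3), $\kappa_1(0)$ is bounded below by a positive absolute constant. Thus $|\Lambda(\nu)|\asymp1/k$, and Theorem 2.1 completes the proof of (3.9).

The order of $\rho_n$ in (3.9) arises from polynomial approximation, just as do the empirical Bayes rates of Kang, Polyanskiy and Teh (2026), Theorem 3. What is new in this example is the treatment of arbitrary sequences, and above all the order of $\rho_n^*$.

The proof of Theorem 2.1(b) uses independent, identically distributed parameters. It is unchanged if $\varphi_i$ may depend on all the other $n-1$ observations. Under (A1)–(A3), therefore, $\gamma$ is also the minimax exponent for the average empirical Bayes regret in (1.4), and for the set problem. In both of those problems, averaging over permutations produces an optimal-rate procedure that ignores order. The exponent $\gamma/(2-\gamma)$ appears only when estimates must be made in sequence and the parameters are arbitrary.

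Gilliland remarked that, in his examples, the natural procedures gain nothing significant in rate by waiting for all $n$ observations. Under (A1)–(A3) the same is true of the best procedures, as far as the exponent is concerned. For the best procedures based on counts, however, waiting gains a power of $n$.

We have not identified the factors $n^{o(1)}$ in Theorem 3.2. The procedures of Theorem 3.1 average $\exp O(\log^3n)$ rules, and no attempt has been made to reduce this computation.
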